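\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Row-Orthogonal Haar Matrices Maximize Mutual Information Among Incoherent Sensing Matrices for Symmetric IID Sources at Every Noise Level}
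\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The choice of the sensing matrix in noisy compressed sensing is studied in the large system limit, with mutual information as the criterion. The source has independent, symmetrically distributed entries of finite variance, whose law may change from block to block. The matrix may be deterministic. It must have bounded norm and be incoherent: products of its Gram matrix and the block projections are entrywise close to block-constant diagonal matrices. Unit-norm tight frames and unions of orthonormal bases qualify whenever their coherence tends to zero, however slowly.

We prove that the replica formula is an upper bound on the mutual information of every such matrix, at every noise level and for any number of replica fixed points. For IID sources under a power constraint, it follows that the row-orthogonal Haar ensemble is optimal in this class. The optimal value is an explicit one-dimensional minimum, and every non-flat spectrum is strictly worse. If the replica equations have a unique solution, also after Gaussian side information of any strength is added, the predicted mutual information and minimum mean square error are exact for each incoherent matrix. Under that condition, concatenated incoherent orthonormal bases are optimal among incoherent matrices with unit-norm columns, for non-uniform sparsity as well.
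\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a random vector $x\in\R^N$ is to be inferred from
\begin{equation}\label{eq:model}
y=Ax+\sigma w,
\end{equation}
where $A\in\R^{M\times N}$ is known, $M<N$, $\sigma>0$ and $w$ is standard Gaussian. Vehkaper\"a, Kabashima and Chatterjee \cite{VKC} asked how the choice of $A$ affects the reconstruction. Their replica analysis of regularized least squares covered rotationally invariant matrices and concatenations of $T$ Haar orthogonal blocks. In all their examples the orthogonal constructions beat the Gaussian ensemble, and spreading the spectrum did harm.

Such a comparison leaves the design problem open. Haar matrices have no structure, and a designer is free to use algebraic or spatially coupled constructions. We ask whether these can extract more information about $x$. To keep the answer independent of the decoder, we use the mutual information $I(x;y)$ as the criterion.

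\subsection{Brief Literature Review}

For IID Gaussian sources, $I(x;y)$ depends only on the spectrum of $A$, and orthogonal rows are optimal \cite{RM}. For other sources the singular vectors matter. Replica formulas for rotationally invariant matrices were derived in \cite{TUK,TCVS}, and Kitagawa and Tanaka \cite{KT} used the replica method to argue that orthogonal rows are best among such ensembles. Ma, Xu and Maleki \cite{MXM} compared spectra for a message passing decoder, again with Haar singular vectors.

The replica formula is a theorem for Gaussian matrices \cite{RP,BKMMZ}, for some products of random matrices \cite{BMMK}, and for rotationally invariant matrices under a high-temperature condition \cite{LFSW}. The free energy of the related orthogonally invariant Ising model has recently been determined at all temperatures \cite{OAI}. These proofs use the randomness of the matrix, so they do not compare it with a given deterministic competitor.

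\subsection{Related Prior Work}

For matrices with little randomness, universality has been proved for first-order algorithms and strongly convex regularized least squares \cite{DLS,DSL,WZF}, and for the threshold of basis pursuit \cite{Proj}. These results describe particular estimators. An upper bound on $I(x;y)$ must hold against all estimators. It must also hold in the hard phase, where the replica equations have several solutions and message passing is not optimal.

Our proof borrows several ideas. The potential is the expectation consistent one \cite{OW}, and its fixed points are those of orthogonal and vector approximate message passing (AMP) \cite{MP,RSF}. Appendix~\ref{app:limit} proves a version of the state evolution in \cite{DLS,DSL,WZF} that allows blocks and needs no rate of decay of the coherence. It uses graph sums in the spirit of \cite{MS,Male}. Lemma~\ref{lem:fixed} follows Bolthausen's convergence argument \cite{Bolt}, and Lemma~\ref{lem:orth} adapts the optimality of AMP among first-order methods \cite{MW}. Generating observations with an AMP drift is algorithmic stochastic localization \cite{EMS}. We analyze it with innovations \cite{FKK} and orthogonal increments as in \cite{Mon}. The comparison of a forward and a backward chain is familiar from annealed importance sampling \cite{Neal}. The new step is to make such a chain follow an arbitrary stable fixed point and so obtain a converse bound.

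\subsection{Contribution and Summary of Results}

All results concern independent symmetric sources of finite variance and matrices that are incoherent in the sense of Definition~\ref{def:inc}. Theorem~\ref{thm:main} bounds the mutual information by the replica formula, with no condition on the noise or the fixed points. Theorem~\ref{thm:opt} then solves the design problem for IID sources within this class. If $M/N\to\alpha$ and $\tr A^\tp A\le N$, the largest limiting value of $I(x;y)/N$ is
\begin{equation}\label{eq:C}
\mathsf C(\alpha,\sigma)=\min_{0<p<1}\Big\{I\Big(\frac{p}{\alpha\sigma^2}\Big)+\frac12 d(\alpha\|p)\Big\},
\end{equation}
and row-orthogonal Haar matrices attain it. Here $I(\gamma)$ is the mutual information of the scalar Gaussian channel at signal-to-noise ratio $\gamma$, and $d$ is the binary relative entropy. Theorem~\ref{thm:exact} gives a finite-dimensional uniqueness condition under which the replica predictions are exact for every incoherent matrix.

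We make no claim about coherent matrices, asymmetric sources or the error of the LASSO. We also do not claim that a deterministic matrix attains the bound when the uniqueness condition fails.

\subsection{Notation and Paper Outline}

Logarithms are natural, $\|\cdot\|$ is the operator norm on matrices, and $\KL$ is relative entropy. The coordinates are split into $T$ equal blocks with projections $P_1,\dots,P_T$. We identify $a\in\R^T$ with the matrix $\sum_t a_tP_t$ and write $\cD$ for the set of these matrices. Operations on $\cD$ act componentwise. The letter $C$ denotes constants.

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:res} states the results. Section~\ref{sec:sketch} sketches the main argument and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\section{Problem Formulation and Methods}\label{sec:form}

The entries of $x$ are independent. In block $t$ they have a symmetric law $p_t$ with variance $\Sigma_t\in(0,\infty)$. The Bernoulli--Gaussian source of \cite{VKC}, with sparsity pattern $\{\rho_t\}$, is an example. We let $N\to\infty$ with $T$ and $\{p_t\}$ fixed and $M/N\to\alpha\in(0,1)$. Put
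\[
S=\sigma^{-2}A^\tp A,\qquad I_N(S)=N^{-1}I(x;y).
\]
A sufficient statistic for $x$ is $b=Sx+n$ with $n\sim\mathsf N(0,S)$. This defines $I_N(S)$ for every $S\succeq0$.

\begin{defn}\label{def:inc}
A sequence of matrices is \emph{incoherent} if $\|S\|$ is bounded and, for every fixed product $B$ of the matrices $S,P_1,\dots,P_T$, there is $\overline B\in\cD$, independent of $N$, such that
\begin{equation}\label{eq:inc}
\max_{i,j}\big|B_{ij}-\overline B_{ij}\big|\to0 .
\end{equation}
\end{defn}

\begin{remark}\label{rem:ex}
The following sequences are incoherent.
\begin{enumerate}
\item Unit-norm tight frames whose mutual coherence tends to zero, with $T=1$. Indeed, $S^2$ is a multiple of $S$.
\item Matrices $A=[O_1\ \cdots\ O_T]$ with orthogonal $O_t$, if the largest entry of $O_t^\tp O_k$ in absolute value tends to zero for $t\ne k$. Indeed, the span of the matrices $P_tSP_k$ is closed under multiplication.
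\item Almost surely, matrices $S=O^\tp DO$ with Haar $O$ and bounded $D$ with a limiting spectrum. This follows from concentration on the orthogonal group and asymptotic freeness. It covers the Gaussian, row-orthogonal and geometric ensembles of \cite{VKC}.
\end{enumerate}
\end{remark}

Let $\cA$ be the closure of the polynomials in $S,P_1,\dots,P_T$ for the seminorm $\limsup_N\|\cdot\|$. Sequences that differ by $o(1)$ in norm are identified. The algebra $\cA$ contains continuous functions of its symmetric elements, and \eqref{eq:inc} extends to it. We write
\[
B^\circ=B-\overline B,\qquad \cA^\circ=\{B\in\cA:\overline B=0\},\qquad \tau(B)=\lim N^{-1}\tr B .
\]

\subsection{Bayesian Framework}

Consider the scalar channel $h=\gamma X+\sqrt\gamma Z$, with $X\sim p_t$ and $Z$ standard Gaussian. Let $\eta_\gamma(h)=\E[X\mid h]$, so that $\eta'_\gamma(h)=\Var(X\mid h)$. Let $I(\gamma)=I(X;h)$ and
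\[
v(\gamma)=\E\,\eta_\gamma'(h),\qquad \Lambda(\gamma)=\frac1{v(\gamma)}-\gamma,\qquad \nu(\gamma)=\frac{\Var \eta_\gamma'(h)}{v(\gamma)^2}.
\]
Thus $v$ is the minimum mean square error (MMSE). The identities $I'=v/2$ and $v'=-\E\,\eta_\gamma'(h)^2$ \cite{GSV,GWSV} give $\Lambda'=\nu\ge0$ and $\Lambda\ge1/\Sigma_t$. For $\gamma\in[0,\infty)^T$ these quantities are computed block by block and regarded as elements of $\cD$.

\subsection{The Replica Potential}

Define
\begin{align}
\Phi_S(\gamma)&=\tau\Big(I(\gamma)+\tfrac12\log v(\gamma)+\tfrac12\log\big(S+\Lambda(\gamma)\big)\Big),\label{eq:Phi}\\
f_S(\gamma)&=\overline K^{\,-1}-\Lambda(\gamma),\qquad K=\big(S+\Lambda(\gamma)\big)^{-1}.\label{eq:f}
\end{align}
The \emph{replica equations} are $f_S(\gamma)=\gamma$, or equivalently $\overline K=v(\gamma)$. Differentiation gives, for $a\in\cD$,
\begin{equation}\label{eq:der}
\frac{\partial\Phi_S}{\partial\gamma_t}=\frac{\nu_t}{2T}\big(\overline K_t-v_t\big),\qquad
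f_S'(\gamma)\,a=\overline K^{\,-2}\,\overline{K^\circ\,\nu a\,K^\circ}.
\end{equation}
In particular, the Jacobian $f_S'$ has nonnegative entries. Also, $s_0\preceq S\preceq s_1$ implies $s_0\le f_S\le s_1$.

\section{Results for Incoherent Sensing Matrices}\label{sec:res}

\subsection{Analytical Results}

The main result is a converse that holds for each individual matrix sequence.

\begin{theorem}\label{thm:main}
Let the source be as in Section~\ref{sec:form} and let the matrices be incoherent. Then, for every $\sigma>0$,
\[
\limsup_{N\to\infty}I_N(S)\le\inf_{\gamma\in(0,\infty)^T}\Phi_S(\gamma).
\]
The same holds for any incoherent sequence $S\succeq0$, whatever its rank.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}, which uses Appendices~\ref{app:limit} and~\ref{app:fixed}.
\end{proof}

The bound can be maximized over the matrix, and the maximum is attained.

\begin{theorem}\label{thm:opt}
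Let the entries of $x$ be IID and symmetric, with finite positive variance. Let $\sigma>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item Suppose the matrices are incoherent for some $T$ and $\limsup N^{-1}\tr A^\tp A\le1$. Then $\limsup I_N(S)\le\mathsf C(\alpha,\sigma)$. The inequality is strict unless the empirical spectral law of $AA^\tp$ tends to the point mass at $1/\alpha$.
\item Let $A=\alpha^{-1/2}Q$, where $Q$ consists of $M$ rows of a Haar orthogonal matrix. Then $I_N(S)\to\mathsf C(\alpha,\sigma)$ in $L^1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

Part 2 is derived from the known formula for Gaussian matrices; the substance of the theorem is part 1. Since $T$ is arbitrary, part 1 covers incoherent designs that allocate power or measurements unevenly over finitely many groups of columns.

The last theorem identifies a regime where the bound is attained by every incoherent matrix. Let $\mathsf{mmse}_t$ be the MMSE per entry in block $t$ for the model \eqref{eq:model}.

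\begin{theorem}\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, assume that
\begin{equation}\label{eq:U}
\text{for every $s\ge0$, the equation $f_{S+s}(\gamma)=\gamma$ has exactly one solution $\gamma_s\in[0,\infty)^T$.}
\end{equation}
Then $I_N(S)\to\Phi_S(\gamma_0)$ and $\mathsf{mmse}_t\to v(\gamma_0)_t$ for every $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\subsection{Examples}

\begin{example}
Take a symmetric IID source and any unit-norm tight frames with vanishing coherence. The functions $\Phi_{S+s}$ and $f_{S+s}$ are then those of the row-orthogonal Haar ensemble. Under \eqref{eq:U}, each such frame sequence attains $\mathsf C(\alpha,\sigma)$ and has the same limiting MMSE as that ensemble.
\end{example}

\begin{example}
Take concatenated incoherent orthonormal bases as in Remark~\ref{rem:ex}, so that $\alpha=1/T$. Since $A\Lambda^{-1}A^\tp$ is a multiple of the identity,
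\begin{equation}\label{eq:Torth}
\Phi_S(\gamma)=\frac1T\sum_{t}\Big(I_t(\gamma_t)+\frac12\log(v_t\Lambda_t)\Big)+\frac1{2T}\log\Big(1+\frac1{\sigma^2}\sum_t\frac1{\Lambda_t}\Big).
\end{equation}
The replica equations read $\gamma_t=(\sigma^2+\sum_{k\ne t}\Lambda_k^{-1})^{-1}$. This is the Bayesian counterpart of the equation for $\hat m_t$ in \cite[Proposition~1]{VKC}.

Now take any incoherent sequence with the same blocks and dimensions and with unit-norm columns. Jensen's inequality, applied to the eigenvalues of $A\Lambda^{-1}A^\tp$, shows that its potential is at most \eqref{eq:Torth}. Hence the concatenated bases maximize the limiting mutual information in this class whenever they satisfy \eqref{eq:U}. They do so without being adapted to the values $\{\rho_t\}$.
\end{example}

\section{A Sketch of the Proof}\label{sec:sketch}

Because
\begin{equation}\label{eq:IKL}
N I_N(S)=\tfrac12\tr(S\Sigma)-\KL\big(\mathrm{law}(b)\,\|\,\mathsf N(0,S)\big),
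\end{equation}
we need a lower bound on a relative entropy. Let $\gamma$ minimize $\Phi_S$. We join $S$ to the diagonal matrix $\gamma$ by a path along which $\gamma$ remains a stable solution of the replica equations. We replace the path by a staircase. Each step first adds weak side information and then degrades the observation slightly.

At every level there is an AMP fixed point, even if no algorithm can find it from that observation alone. It can be computed from the fixed point at either neighbouring level. At the diagonal end it is explicit. A test that sees the whole staircase can therefore recover all the fixed points and use them in a likelihood ratio.

True side information cannot be used here. Its cost in relative entropy depends on the true posterior mean, which we do not control. We generate artificial side information, with the AMP estimate as its drift, so that its cost is known. The key fact, Lemma~\ref{lem:innov}, implies that first-order computations cannot distinguish it from true side information. The gain of the test minus this cost is a Riemann sum for the logarithmic term in \eqref{eq:Phi}.

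\section{Conclusions}\label{sec:concl}

For symmetric IID sources of finite variance, no incoherent sensing matrix of the same power asymptotically conveys more information than a row-orthogonal Haar matrix, at any noise level. For block-dependent sources the replica formula remains an upper bound, and it is exact under \eqref{eq:U}. Two questions are not settled here: whether incoherence can be removed from Theorem~\ref{thm:opt}, and which deterministic matrices attain the bound when \eqref{eq:U} fails.

\appendices

\section{The Limit of First-Order Computations}\label{app:limit}

\subsection{Graph Sums}

\begin{lemma}\label{lem:graph}
Consider a finite connected multigraph with all degrees even and a marked edge $e=\{j,l\}$. Orient the other edges and label them by elements of $\cA$. Give each vertex an index in $\{1,\dots,N\}$. Let $\Xi_{jl}$ be the product of the matrix entries on the unmarked edges, summed over the indices of all vertices other than $j,l$. If $e$ is a loop, regard $\Xi$ as diagonal. Then $\Xi\in\cA$. If $e$ lies in no cut of size two, then $\Xi\in\cD$.
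\end{lemma}

\begin{proof}
We use induction on the number of vertices. For one vertex the claim follows from \eqref{eq:inc}. All cuts have even size, and both sides of a cut of size two are connected. Each side, closed by a marked edge between its attachment vertices, satisfies the hypotheses.

If a cut of size two contains $e$, then $\Xi$ is a product of three elements of $\cA$. Otherwise, suppose some cut of size two avoids $e$. Replace the side without $e$, together with the two cut edges, by a single edge labelled in $\cA$. This creates no cut of size two through $e$, and induction applies.

In the remaining case the graph is $4$-edge-connected. Split each label on a non-loop edge as $\overline B+B^\circ$. A factor $\overline B$ identifies two vertices and preserves $4$-edge-connectivity, so such terms lie in $\cD$ by induction.

Consider the term in which all these labels are centered. Delete $e$ and one other non-loop edge $e'$. A partition of the vertices into $k$ parts is still crossed by at least $2k-2$ edges. By the Nash-Williams--Tutte theorem \cite{NW}, this implies that two edge-disjoint spanning trees remain. Bound the entry on $e'$ by $o(1)$ and the other entries outside the trees by $C$. Apply Cauchy--Schwarz to the two trees, and sum each from its leaves. Rows and columns have bounded Euclidean norm, so $\sum_l|\Xi_{jl}|=o(1)$ uniformly in $j$. The same holds for column sums, so this term has norm $o(1)$.
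\end{proof}

\subsection{The Limit Space}

Let $z^0,z^1,\dots$ be independent standard Gaussian vectors in $\R^N$, called \emph{inputs}.

\begin{lemma}\label{lem:limit}
There is a probability space with a uniform label $t\in\{1,\dots,T\}$ and a closed $\cD$-invariant space $\cG_*$ of variables that are centered and jointly Gaussian given $t$, with the following properties. Let $\cH$ be the space of square integrable functions of $t$ and $\cG_*$ that are odd in $\cG_*$. Then $\cA$ acts on $\cH$ by bounded operators, transposes act as adjoints, $\cD$ acts by multiplication, and:
\begin{enumerate}
\item[(a)] Each $u\in\cH$ has a \emph{realization} $u_N\in\R^N$, a function of the inputs, defined up to mean square error $o(N)$. Realization is linear and commutes with $\cA$ and with odd Lipschitz functions of finitely many vectors, applied entrywise. Moreover $N^{-1}\E\,u_N\cdot u'_N\to\ip u{u'}$, and $N^{-1}\sum_i\E\varphi(u_{N,i})\to\E\varphi(u)$ for Lipschitz $\varphi$, which may depend on the block.
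\item[(b)] The inputs realize elements $z^a$ with $\cA z^a\subset\cG_*$. If $u\perp\cG_*$, then $\cA^\circ u\subset\cG_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf W(k)$ be the multiple Wiener integral of a tensor $k$ with respect to the inputs. We define \emph{fields} $F=(\mathsf W(k_i))_{i\le N}$ recursively. The vectors $Bz^a$ with $B\in\cA$ are fields. If $F^1,\dots,F^r$ are fields and $r\ge3$ is odd, call
\[
G_i=\mathsf W(k^1_i\otimes\dots\otimes k^r_i)
\]
a \emph{product}. Then $BG$ is a field for every $B\in\cA^\circ$. We call the tensor indices other than $i$ slots. A flattening views a tensor as a matrix by splitting its indices into two nonempty sets.

\emph{Bounded flattenings.} For every field and product, all flattenings of the full tensor, including the index $i$, have bounded norm. This is clear for $Bz^a$ and is preserved when $B$ acts on $i$. For a product, the side without $i$ contains a slot of some factor. Apply the flattening of that factor first, which creates the index $i$. Then, for each $i$, apply the other factors, whose Hilbert--Schmidt norms $\|k^a_i\|$ are bounded.

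\emph{Small flattenings.} Split the slots of $\sum_jc_j\,k^1_j\otimes\dots\otimes k^r_j$ into two nonempty sets. There are two distinct factors such that one has a slot on the input side and the other has a slot on the output side. Use the first to create $j$, multiply by $c_j$ and the remaining factors, and use the second to sum over $j$. This bounds the norm by $C\max_j|c_j|$. By \eqref{eq:inc}, all flattenings of the kernel of $(BG)_i$ are therefore $o(1)$, uniformly in $i$. So a contraction of field kernels is negligible unless it pairs whole fields.

\emph{Covariances.} The matrix $\E\,GG'^\tp$ of two products is a finite sum of graph sums. Each graph consists of two rooted trees with their leaves identified. After the roots are joined by a marked edge, all degrees are even. Each root has at least three children, so the marked edge lies in no cut of size two. Lemma~\ref{lem:graph} gives $\E\,GG'^\tp\in\cD$. Products are uncorrelated with inputs. Hence $\E\,FF'^\tp\in\cA$ for any two fields, and $\E F_iF'_i$ has a limit that depends only on the block of $i$.

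\emph{The limit.} Multiple Wiener integrals of fixed orders, with convergent covariances and vanishing nontrivial self-contractions, converge jointly to a Gaussian vector, with all moments \cite[Theorems 5.2.7 and 6.2.3]{NP}. This applies to $(F_i)_F$ along any sequence of indices within a block. Let $\cG_*$ be the closed span of the limits. By the product formula, $G_i$ differs by $o(1)$ in $L^2$ from the Wick product of $F^1_i,\dots,F^r_i$. Thus the limits of the products span $\cH\ominus\cG_*$.

Finite linear combinations of fields and products therefore realize a dense subspace of $\cH$ isometrically. They are preserved by $\cA$, because $BG=\overline BG+B^\circ G$. The action of $\cA$ extends by continuity, and (b) follows. A diagonal argument realizes every element of $\cH$. For the statements on Lipschitz functions, first approximate the arguments by polynomials in finitely many fields. Then use the convergence in law with moments, and the density of polynomials in Gaussian $L^2$.
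\end{proof}

From now on, independence and Gaussianity in $\cH$ are conditional on $t$. We write $(u,u')=\E[uu'\mid t]\in\cD$, so that $\ip u{u'}=\tau((u,u'))$. If $\cA^\circ u\perp u'$, then $\ip{P_tBu}{B'u'}=\ip u{\overline{B^\tp P_tB'}\,u'}$ for $B,B'\in\cA$. Cyclicity of $\tau$ gives
\begin{equation}\label{eq:cov}
(Bu,B'u')=\overline{B\,(u,u')\,B'^\tp}\qquad\text{whenever }\cA^\circ u\perp u'.
\end{equation}

\subsection{Hulls and Fresh Noise}

The \emph{hull} of a family in $\cH$ is the smallest closed subspace that contains it and is closed under $\cA$ and under odd Lipschitz functions. It consists of all elements of $\cH$ that are measurable for the $\sigma$-field generated by the hull and $t$. By Lemma~\ref{lem:limit}(a), \emph{each element of the hull has a realization that is a function of given realizations of the family}.

An \emph{isomorphism} of hulls is a linear bijection that commutes with $\cA$ and preserves joint laws with $t$. It maps the hull of any subfamily onto the hull of its image.

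A family $(\zeta_\lambda)$ is \emph{fresh} over a hull $\cH_0$, with covariance $\kappa$, if $\ip{\zeta_\lambda}{B\zeta_\mu}=\kappa(\lambda,\mu)\tau(B)$ for all $B\in\cA$ and there is a closed $\cD$-invariant Gaussian space $\cJ\subset\cH$, independent of $\cH_0$, such that
\begin{enumerate}
\item[(F1)] $\cA\zeta_\lambda\subset\cJ$;
\item[(F2)] $\cA^\circ u\subset\cJ$ for each $u\in\cH$ that is a function of $\cH_0$ and $\cJ$ and is orthogonal to both.
\end{enumerate}

\begin{lemma}\label{lem:fresh}
(a) If $\cH_0$ lies in the hull of some set of inputs, then the other inputs, and Brownian motions built from them, are fresh over $\cH_0$.

(b) Let $\zeta$ and $\zeta'$ be fresh over $\cH_0$ and $\cH_0'$, with the same covariance. Any isomorphism $\cH_0\to\cH_0'$ extends to an isomorphism $\hull(\cH_0,\zeta)\to\hull(\cH_0',\zeta')$ that maps $\zeta$ to $\zeta'$.
\end{lemma}

\begin{proof}
(a) Let $\cJ$ be the orthogonal complement in $\cG_*$ of the fields built from the old inputs. Then (F1) holds. An element $u$ as in (F2) has zero conditional mean given the old fields. It is thus orthogonal to $\cG_*$ and to the old hull. That hull is $\cA$-invariant, so Lemma~\ref{lem:limit}(b) gives $\cA^\circ u\subset\cJ$.

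(b) Let $\cJ^0$ be the closed span of $\cA\zeta$. Let $\mathcal U_k$ consist of the odd $L^2$ functions of $\cH_0$ and $\cJ^k$ that are orthogonal to both. Let $\cJ^{k+1}$ be the closed span of $\cJ^0$ and $\cA^\circ\mathcal U_k$. Inductively, $\cJ^k\subset\cJ$ and $\mathcal U_k\perp\cJ$, since $\cJ\ominus\cJ^k$ is independent of $\cH_0$ and $\cJ^k$. Both sequences of spaces increase.

The covariances in $\cJ^{k+1}$ are determined by those in $\mathcal U_k$, through \eqref{eq:cov} and $\cA\mathcal U_k\perp\cJ^0$. So a law-preserving map on $\cH_0$ and $\cJ^k$ extends to $\mathcal U_k$, and then to $\cJ^{k+1}$ by $Bu\mapsto Bu'$. The union of these spaces spans the hull, and the resulting map commutes with $\cA$.
\end{proof}

\section{Fixed Points and Innovations}\label{app:fixed}

By symmetry of $p_t$, we may generate $x_i$ as an odd function of $z^0_i$. It realizes an element $X\in\cH$. Put $\cG=\cG_*\ominus\cD z^0$. This space is independent of $X$. Since $\cA^\circ z^0\perp\cD z^0$, Lemma~\ref{lem:limit}(b) gives
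\begin{equation}\label{eq:rule}
u\perp\cG\quad\Longrightarrow\quad\cA^\circ u\subset\cG .
\end{equation}
In particular, \eqref{eq:cov} applies to all $u,u'\perp\cG$.

An \emph{observation at level} $S\in\cA$ is an element $b=SX+n$ with $n=\sum_{a\ge1}B_az^a$ and $\sum_aB_aB_a^\tp=S$. Then $\cA n\subset\cG$. A $\gamma$-\emph{message} is an element $h=\gamma X+g$ with $g\in\cG$ and $(g,g)=\gamma$.

\subsection{The AMP Map}

For a $\gamma$-message define
\[
m=\eta_\gamma(h),\qquad r=m/v-h,\qquad e=\Lambda X-r=(X-m)/v+g .
\]
Gaussian integration by parts gives $(m,g')=v\,(g,g')$ for $g'\in\cG$. Hence
\begin{equation}\label{eq:e}
e\perp\cG,\qquad r\perp\cG,\qquad(e,e)=\Lambda,\qquad(e,X)=1 .
\end{equation}
With $K$ as in \eqref{eq:f}, set
\begin{equation}\label{eq:T}
\cT_bh=\overline K^{\,-1}K(b+r)-r=f_S(\gamma)X+\overline K^{\,-1}(Kn-K^\circ e).
\end{equation}
The last term lies in $\cG$. By \eqref{eq:cov} its variance is $\overline K^{\,-2}\,\overline{KSK+K^\circ\Lambda K^\circ}=f_S(\gamma)$. Thus
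\begin{equation}\label{eq:SE}
\text{$\cT_bh$ is an $f_S(\gamma)$-message and lies in $\hull(h,b)$.}
\end{equation}

In the rest of this appendix, $X$ is bounded and the following hypothesis is in force.

\smallskip\noindent\textbf{(S)} There are a weighted maximum norm $|\cdot|$ on $\R^T$, a closed ball $\mathbb B\subset(0,\infty)^T$, and constants $\varrho<1$ and $s_0>0$. Every level $S$ at which $\cT_b$ is used satisfies $S\succeq s_0$, $f_S(\mathbb B)\subset\mathbb B$, and $|f_S'(\gamma)a|\le\varrho|a|$ for $\gamma\in\mathbb B$ and $a\in\R^T$.
\smallskip

Let $\gamma(S)$ be the unique fixed point of $f_S$ in $\mathbb B$.

\begin{lemma}\label{lem:fixed}
There is a unique $\gamma(S)$-message $h(b)$ fixed by $\cT_b$. It lies in $\hull(h',b)$ for every $\gamma'$-message $h'$ with $\gamma'\in\mathbb B$, and it lies in $\hull(X,b)$. At this fixed point,
\begin{equation}\label{eq:TAP}
b-Sm=h-\gamma m,\qquad X-m=K(e-n).
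\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=\gamma(S)$. For centered jointly Gaussian $g,\tilde g$ of equal variance, the Hermite expansion and the inequality $1-c^k\le k(1-c)$ on $[-1,1]$ give
\[
\E(\varphi(g)-\varphi(\tilde g))^2\le\E\varphi'(g)^2\;\E(g-\tilde g)^2 .
\]
Apply this, given $X$, to two $\gamma$-messages. Since $\partial e/\partial g=1-\eta'_\gamma(h)/v$, we get $(e-\tilde e,e-\tilde e)\le\nu\,(h-\tilde h,h-\tilde h)$. By \eqref{eq:T}, \eqref{eq:cov} and \eqref{eq:der}, the map $\cT_b$ contracts the complete set of $\gamma$-messages by the factor $\sqrt\varrho$ in the norm $|(u,u)|^{1/2}$. This gives existence and uniqueness.

Write $\cT_b^kh'=\gamma_kX+g_k$, so that $\gamma_k\to\gamma$. Replacing this message by the $\gamma$-message $\gamma X+(\gamma/\gamma_k)^{1/2}g_k$ changes it, and its image under $\cT_b$, by $o(1)$. Indeed, $\eta_\gamma(h)$ is Lipschitz in $(\gamma,h)$. The distances $d_k$ to $h(b)$ therefore satisfy $d_{k+1}\le\sqrt\varrho\,d_k+o(1)$. Hence $h(b)\in\hull(h',b)$. The choice $h'=\gamma X+\gamma^{1/2}S^{-1/2}n$ gives $h(b)\in\hull(X,b)$.

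Finally $\overline K=v$, so $\cT_bh=h$ says that $m=K(b+r)$. Both identities in \eqref{eq:TAP} follow.
\end{proof}

Call an observation $b_1=S_1X+n_1$ a \emph{part} of $b$ if $\cA n_1\perp n-n_1$.

\begin{lemma}\label{lem:orth}
Let $h=h(b)=\gamma X+g$, and let $\cH_0$ be the hull of $h$, $b$ and any parts of $b$. Put $\cV=\cH_0\cap(\cD X+\cG)$. Then:
\begin{enumerate}
\item[(a)] $X-m\perp\cH_0$, and $\ip m{Bm}=\tau(B(\Sigma-K))$ for symmetric $B\in\cA$.
\item[(b)] $\cV$ generates the same $\sigma$-field as $\cH_0$, and its elements have the form $g'+(g',g)X$ with $g'\in\cG$.
\item[(c)] For $u\in\cH_0$ with projection $g'$ on $\cG$, the element $g'+(g',g)X$ lies in $\cV$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with three observations.

(i) If $b_1$ is a part of $b$, or $b$ itself, then $\cA b_1\perp X-m$. Indeed, \eqref{eq:TAP} and \eqref{eq:e} give
$\ip{Bb_1}{X-m}=\tau(S_1B^\tp K)-\tau(B^\tp KS_1)=0$.

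(ii) If $u\perp\cG$ and $(u,X-m)=0$, then $\cA u\perp X-m$. Indeed, $(u,e)=0$, and $\ip{Bu}{X-m}=\tau(B^\tp K\,(u,e))$.

(iii) Let $\cV'\subset\cD X+\cG$ be a closed $\cD$-invariant space that contains $h$ and is orthogonal to $X-m$. Then $\cV'=\cD h\oplus\cG'$ with $\cG'=\cV'\cap\cG$. Since $(X-m,g')=-v\,(g,g')$, the space $\cG'$ is orthogonal to $g$ and hence independent of $(X,h)$. It follows that $\E[X\mid\cV']=m$. The projection on $\cG$ of any function of $\cV'$ lies in $\cD g\oplus\cG'$. Such a function is therefore an element of $\cV'$ plus an element orthogonal to $\cG$.

Let $\cV_0$ be the closed span of $\cA b$, of $\cA b_1$ for the given parts, and of $\cA^\circ r$. It contains $h=v^{-1}(Kb+K^\circ r)$. It satisfies the hypotheses of (iii), by \eqref{eq:rule}, (i) and (ii). Let $\cN_k$ consist of the odd $L^2$ functions of $\cV_k$ that are orthogonal to $\cG$; note that $r\in\cN_0$. Let $\cV_{k+1}$ be the closed span of $\cV_0$ and $\cA^\circ\cN_k$. By (ii) and (iii), every $\cV_k$ satisfies the hypotheses of (iii).

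The odd functions of $\cV_k$ form the space $\cV_k+\cN_k$, which $\cA$ maps into the odd functions of $\cV_{k+1}$. Thus $\cH_0$ is the space of odd functions of $\bigcup_k\cV_k$, and $X-m\perp\cH_0$. Now (iii) applies to $\cV$ and gives (b) and (c). Finally, $Bm\in\cH_0$, so
\[
\ip m{Bm}=\ip X{BX}-\ip{X-m}{B(X-m)}=\tau(B\Sigma)-\tau\big(BK(\Lambda+S)K\big).\qedhere
\]
\end{proof}

\subsection{Adding Side Information}

Let $b$ be an observation at level $S$, and let $W$ be a Brownian motion built from new inputs. Assume that (S) holds at the levels $S+s$, $0\le s\le\varepsilon$. Put
\[
\xi_s=sX+W_s,\qquad\gamma_s=\gamma(S+s),\qquad h_s=h(b+\xi_s)=\gamma_sX+g_s .
\]
Let $m_s,v_s,K_s$ be the associated quantities. By the implicit function theorem, $\gamma_s$ is continuously differentiable. Define the \emph{innovation}
\[
\widetilde W_s=\xi_s-\int_0^sm_q\,\dd q .
\]

\begin{lemma}\label{lem:innov}
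The process $\widetilde W$ is fresh over $\cH_0=\hull(b,h_0)$, with the covariance of Brownian motion. Moreover, $h_s\in\hull(\cH_0,\widetilde W_{[0,s]})$ for every $s\le\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: the filtration.} Let $\cH_s=\hull(b,h_0,\xi_{[0,s]})$. By Lemma~\ref{lem:fixed}, this hull is unchanged if $h_0$ is replaced by $h_s$. So Lemma~\ref{lem:orth} applies to it. Let $\E_s$ denote conditional expectation given $\cH_s$. On $\cH$ it is the projection on $\cH_s$, so it commutes with $\cA$. Also $\E_sX=m_s$.

Let $\cV_s=\cH_s\cap(\cD X+\cG)$. Let $\cK_s$ be its projection on $\cG$, and let $\Pi_s$ be the projection on $\cK_s$. These spaces are closed and increase with $s$. By Lemma~\ref{lem:orth}(b),
\[
\cV_s=\{\hat g:g\in\cK_s\},\quad\text{where }\hat g=g+(g,g_\varepsilon)X,\qquad\text{and}\qquad g_s=\Pi_sg_\varepsilon .
\]

\emph{Step 2: a Gaussian space.} For $g\in\cK_\varepsilon$ put $c_s=(\Pi_sg,g_\varepsilon)$ and
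\[
J_s(g)=(\Pi_s-\Pi_0)g+\int_0^s(X-m_q)\,\dd c_q=\widehat{\Pi_sg}-\widehat{\Pi_0g}-\int_0^sm_q\,\dd c_q\ \in\cH_s .
\]
Let $\Delta$ denote an increment over $[s,s+\delta]$, and write $\Delta g=(\Pi_{s+\delta}-\Pi_s)g$. By Cauchy--Schwarz, the total variation of $c$ on this interval is at most $C\sqrt\delta\,\|\Delta g\|$. The variable $\Delta g$ is Gaussian and independent of $X$ and $\cH_s$. The remainder $\Delta J(g)-\Delta g$ has zero mean given $\cH_s$ and is bounded by $C\sqrt\delta\,\|\Delta g\|$. Hence
\[
\Big|\E_s\,\mathrm e^{\mathrm i\Delta J(g)}-\mathrm e^{-(\Delta g,\Delta g)/2}\Big|\le C\sqrt\delta\,\|\Delta g\|^2 .
\]
Sum over a partition and let its mesh tend to zero. It follows that $J_\varepsilon(g)-J_s(g)$ is centered Gaussian, is independent of $\cH_s$, and has the variance of $(1-\Pi_s)g$. The map $g\mapsto J_\varepsilon(g)$ is $\cD$-linear. So $\cJ=J_\varepsilon(\cK_\varepsilon)\subset\cH_\varepsilon$ is a closed Gaussian space independent of $\cH_0$. It contains $J_s(g)=J_\varepsilon(\Pi_sg)$.

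For $g\in\cK_{s+\delta}$, the second formula for $J$ gives
\begin{equation}\label{eq:near}
\|(1-\E_s)\hat g-\Delta J(g)\|\le C\sqrt\delta\,\|g\| .
\end{equation}
Let $\Delta\cJ$ be the space of the increments $\Delta J(g)$. For $\chi\in\cH_{s+\delta}\ominus\cH_s$ and $\chi'\in\cV_{s+\delta}$, we conclude that
\begin{equation}\label{eq:dist}
\operatorname{dist}(\chi,\Delta\cJ)\le\|\chi-\chi'\|+C\sqrt\delta\,\|\chi'\| .
\end{equation}
The errors in \eqref{eq:dist} for disjoint intervals are orthogonal.

\emph{Step 3: freshness.} The process $\widetilde W$ is a martingale. For $B\in\cA$, use \eqref{eq:dist} with $\chi=B\Delta\widetilde W$ and $\chi'=B\Delta\xi$. The distance is $O(\delta)$, so the squared errors over a partition sum to $O(\delta)$. This proves (F1). The covariance follows from $\ip{\Delta\widetilde W}{B\Delta\widetilde W}=\delta\tau(B)+O(\delta^{3/2})$.

For (F2), let $u\in\cH_\varepsilon$ be orthogonal to $\cH_0$ and $\cJ$. Put $\Delta u=(\E_{s+\delta}-\E_s)u$, which is orthogonal to $\Delta\cJ$. For $g\in\cK_{s+\delta}$,
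\[
\ip{\Delta u}g=\ip{\Delta u}{(1-\E_s)\hat g}-\ip{\Delta u}{(g,g_\varepsilon)\Delta m}.
\]
By \eqref{eq:near} and $\|\Delta m\|^2=\tau(v_s-v_{s+\delta})\le C\delta$, this is at most $C\sqrt\delta\,\|g\|\|\Delta u\|$ in absolute value. Lemma~\ref{lem:orth}(c) therefore gives
\[
\Delta u=u'+u'',\qquad u'\in\cH_{s+\delta},\quad u'\perp\cG,\quad\|u''\|\le C\sqrt\delta\,\|\Delta u\| .
\]
For $B\in\cA^\circ$, \eqref{eq:rule} shows that $Bu'\in\cV_{s+\delta}$. Then \eqref{eq:dist} gives $\operatorname{dist}(B\Delta u,\Delta\cJ)\le C\sqrt\delta\,\|\Delta u\|$. Summing the squares and letting $\delta\to0$ shows that $Bu\in\cJ$.

\emph{Step 4: an equation for $h_s$.} Put $\beta_s=J_s(g_\varepsilon)$. This is a Gaussian martingale with variance $\gamma_s-\gamma_0$, and
\begin{equation}\label{eq:sde}
\dd h_s=\eta_{\gamma_s}(h_s)\,\dd\gamma_s+\dd\beta_s .
\end{equation}
Since $\partial_\gamma\eta+\eta\eta'+\eta''/2=0$, It\^o's formula gives
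\[
\dd m_s=v_s(\dd\beta_s+\dd Y_s),\qquad Y_s=\int_0^s\big(\eta'_{\gamma_q}(h_q)/v_q-1\big)\,\dd\beta_q .
\]
The first identity in \eqref{eq:TAP} gives $\dd\widetilde W_s=\dd\beta_s+(K_s^{-1}-v_s^{-1})\,\dd m_s$. Solving for $\dd\beta_s$ yields
\begin{equation}\label{eq:beta}
\dd\beta_s=v_s^{-1}\big(K_s\,\dd\widetilde W_s+K_s^\circ\,\dd Y_s\big).
\end{equation}
The integrals with $\cA$-valued integrands are $L^2$ limits of Riemann sums. They exist because $\cA$ preserves the orthogonality of martingale increments.

\emph{Step 5: solving the equation from $\widetilde W$.} Let $\tilde\beta$ be any martingale in $\cJ$ with variance $\gamma_s-\gamma_0$. Solve \eqref{eq:sde} from $h_0$ with $\tilde\beta$ in place of $\beta$; the drift is Lipschitz. This gives processes $\tilde h,\tilde Y$ with the same law as $h,Y$. The integrand of $\tilde Y$ has mean zero, so $\tilde Y$ is orthogonal to $\cJ$ and to $\cH_0$.

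Define $\mathcal P\tilde\beta$ by the right side of \eqref{eq:beta} with $\tilde Y$ in place of $Y$. By (F1) and (F2), it is a martingale in $\cJ$ whose two terms are orthogonal. By \eqref{eq:cov}, its variance equals that of $\mathcal P\beta=\beta$. So $\mathcal P$ can be iterated.

Let $a(s)$ and $a^+(s)$ be the time derivatives of the variances of $\tilde\beta-\beta$ and $\mathcal P\tilde\beta-\beta$. They are bounded. Gronwall's inequality gives $\|\tilde h_s-h_s\|^2\le C\int_0^s|a|$. Since $\eta'$ is Lipschitz, for any $\kappa>0$ the variance of $\tilde Y-Y$ has derivative at most $(1+\kappa)\nu a(s)+C_\kappa\int_0^s|a|$. By \eqref{eq:cov}, \eqref{eq:der} and (S),
\[
|a^+(s)|\le(1+\kappa)\varrho\,|a(s)|+C_\kappa\int_0^s|a(q)|\,\dd q .
\]
Take $\kappa$ small and $\lambda$ large. Then $\mathcal P$ reduces the essential supremum of $\mathrm e^{-\lambda s}|a(s)|$ by a fixed factor less than one.

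Start from $\tilde\beta_s=\int_0^s\dot\gamma_q^{1/2}\,\dd\widetilde W_q$. At time $s$, every iterate and the associated $\tilde h_s$ lie in $\hull(\cH_0,\widetilde W_{[0,s]})$. The latter converge to $h_s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Reductions and the Path}

We may assume that $X$ is bounded. If $u,u'$ have second moments $O(N)$ and $w$ is an independent standard Gaussian vector of dimension at most $N$, the differential entropies of $u+w$ and $u'+w$ differ by at most $C(N\,\E\|u-u'\|^2)^{1/2}$ \cite{PW}. So clipping the source at a high level changes $I_N(S)$ by a small amount, uniformly in $N$. The scalar functions $I$ converge as the level grows. They are concave, so their derivatives $v/2$ converge too, and so does $\Phi_S(\gamma)$ for each $\gamma$.

We may also assume $s_0\preceq S\preceq s_1$ with $s_0>0$. Indeed, $I_N(S)\le I_N(S+s_0)$, and $\Phi_{S+s_0}(\gamma)\to\Phi_S(\gamma)$ as $s_0\to0$.

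A bounded nonconstant $X$ has $\nu>0$. By \eqref{eq:der}, $\partial\Phi_S/\partial\gamma_t$ then has the sign of $\gamma_t-f_S(\gamma)_t$. Hence $\Phi_S$ has a global minimizer $\gamma\in[s_0,s_1]^T$, and $f_S(\gamma)=\gamma$. The Hessian there is $(2T)^{-1}\nu v^2(1-f_S')$, and it is positive semidefinite. So the eigenvalues of $f_S'(\gamma)$ are real and at most one. Its entries are nonnegative, so its spectral radius is at most one by the Perron--Frobenius theorem.

Fix this $\gamma$, with its $v$, $\Lambda$ and $K$. For $0\le\theta\le1$ define
\[
K^{(\theta)}=v+\theta K^\circ,\qquad S^{(\theta)}=(K^{(\theta)})^{-1}-\Lambda .
\]
Then $S^{(0)}=\gamma$ and $S^{(1)}=S$. The path is Lipschitz in norm, and $S^{(\theta)}\succeq s_0$ because $K^{(\theta)}\preceq(s_0+\Lambda)^{-1}$. At level $S^{(\theta)}$, the same $\gamma$ is a fixed point, with Jacobian $\theta^2f'_S(\gamma)$. Both $I_N$ and $\Phi$ are Lipschitz in the level, uniformly in $N$. It thus suffices to prove, for each fixed $\theta<1$, that
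\begin{equation}\label{eq:goal}
\limsup I_N(S^{(\theta)})\le\Phi_{S^{(\theta)}}(\gamma).
\end{equation}

Use the maximum norm whose unit ball has half-widths $(1-\theta^2f'_S(\gamma))^{-1}\mathbf 1$. In this norm all the Jacobians up to $\theta$ are uniform strict contractions. By continuity, (S) holds with one small ball $\mathbb B$ around $\gamma$, for all levels close to this part of the path.

Take a large integer $\ell$. Put $S_j=S^{(j\theta/\ell)}$ and $K_j=K^{(j\theta/\ell)}$. Let $\varepsilon=C_0/\ell$, where $C_0$ exceeds the Lipschitz constant of the path, and put
\[
S_j'=S_j+\varepsilon,\qquad D_j=S'_j-S_{j-1}\succ0 .
\]

\subsection{The True Chain and Its Imitation}

In $\cH$, start with an observation $b_\ell$ at level $S_\ell$. For $j=\ell,\dots,1$, use new inputs to define
\begin{align}
b'_j&=b_j+\varepsilon X+W^j_\varepsilon,\nonumber\\
b_{j-1}&=S_{j-1}S_j'^{-1}b'_j+\big(S_{j-1}-S_{j-1}S_j'^{-1}S_{j-1}\big)^{1/2}\zeta^j.\label{eq:degrade}
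\end{align}
These are observations at levels $S'_j$ and $S_{j-1}$. Let $h_j=h(b_j)$, $h'_j=h(b'_j)$ and $m_j=\eta_\gamma(h_j)$. Lemma~\ref{lem:fixed} gives
\begin{equation}\label{eq:member}
h_{j-1}\in\hull(h'_j,b_{j-1}),\qquad h'_j\in\hull(h_{j-1},b'_j),\qquad h_j\in\hull(h'_j,b_j).
\end{equation}
By \eqref{eq:TAP}, $h_0=b_0$.

At finite $N$, the noise $b'_j-b_{j-1}-D_jx$ is independent of $(x,b_{j-1})$. Since $m_{j-1}\in\hull(X,b_{j-1})$, this noise is orthogonal to $m_{j-1}$. Lemma~\ref{lem:orth}(a) then gives
\begin{equation}\label{eq:gain}
\ip{m_{j-1}}{b'_j-b_{j-1}}-\tfrac12\ip{m_{j-1}}{D_jm_{j-1}}=\tfrac12\tau\big(D_j(\Sigma-K_{j-1})\big).
\end{equation}

We next build a second chain, marked by stars, from $(b^*_\ell,h^*_\ell)=(b_\ell,h_\ell)$. Suppose that an isomorphism of hulls maps $(b_j,h_j)$ to $(b_j^*,h_j^*)$. Take a Brownian motion $W^{*j}$ built from unused inputs. By Lemmas~\ref{lem:innov} and~\ref{lem:fresh}, the isomorphism extends so as to map the innovation of step $j$ to $W^{*j}$. The extension is defined on $b_j'$ and $h_j'$. Call their images $b_j'^*$ and $h_j'^*$. Then
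\begin{equation}\label{eq:synth}
b_j'^*=b_j^*+W^{*j}_\varepsilon+\int_0^\varepsilon\mu^j_s\,\dd s,\qquad\mu^j_s\in\hull\big(b^*_j,h^*_j,W^{*j}_{[0,s]}\big),
\end{equation}
where $\mu^j_s$ is the image of the estimate at level $S_j+s$. It is continuous in $s$, and uniformly in $j$,
\begin{equation}\label{eq:cost}
\|\mu^j_s\|^2=\tau\big(\Sigma-v(\gamma(S_j+s))\big)=\tau(\Sigma-v)+O(\varepsilon).
\end{equation}

Now restrict the isomorphism to $\hull(b_j',h_j')$. Extend it by mapping $\zeta^j$ to an unused input, using Lemma~\ref{lem:fresh}. By \eqref{eq:degrade} and \eqref{eq:member}, this defines $(b^*_{j-1},h^*_{j-1})$ and continues the induction.

Each relation in \eqref{eq:degrade}--\eqref{eq:gain} lies within the domain of one of these isomorphisms, so it also holds with stars. Likewise $h_0^*=b_0^*$, and this variable has the law of the scalar channel output at $\gamma$. Applying \eqref{eq:member} upwards from $j=0$ gives
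\begin{equation}\label{eq:causal}
m_j^*\in\hull\big(b_0^*,b_1'^*,b_1^*,\dots,b_j'^*,b_j^*\big).
\end{equation}

\subsection{Return to Finite $N$}

We realize the starred chain and drop the stars. Let $b_\ell$ be the true observation of $x$ at level $S^{(\theta)}$. Carry out the steps \eqref{eq:degrade} exactly. Carry out \eqref{eq:synth} with a piecewise constant drift that is a function of the inputs used earlier and of the past of the current Brownian motion. By continuity of $\mu^j_s$, we may let the mesh tend to zero slowly enough that the resulting vectors realize the starred chain. Let $\mathsf P$ be the law of $(b_\ell,b'_\ell,\dots,b_1',b_0)$.

Let $\mathsf Q$ be the law obtained with $b_\ell\sim\mathsf N(0,S_\ell)$ and zero drifts. The steps \eqref{eq:degrade} are the same under both laws. An adapted drift $\mu$ costs at most $\frac12\E\int\|\mu_s\|^2\dd s$ in relative entropy. By convexity, this remains true when we condition only on the earlier members of the chain. The chain rule and \eqref{eq:cost} give
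\begin{equation}\label{eq:upper}
\frac1N\KL(\mathsf P\|\mathsf Q)\le\frac1N\KL\big(\mathrm{law}(b_\ell)\|\mathsf N(0,S_\ell)\big)+\frac{\ell\varepsilon}2\tau(\Sigma-v)+O(\ell\varepsilon^2)+o(1).
\end{equation}

Under $\mathsf Q$ the chain is Gaussian and Markov, and $b_0\sim\mathsf N(0,\gamma)$. The difference $b'_j-b_{j-1}\sim\mathsf N(0,D_j)$ is independent of $(b_0,b_1',\dots,b_{j-1})$. By \eqref{eq:causal}, we can realize $m_{j-1}^*$ by a function $\hat m_{j-1}$ of these vectors. Let $\psi(h)=\log\E\exp(hX-\gamma X^2/2)$, computed in each block, and put
\[
L=\sum_{i=1}^N\psi(b_{0,i})+\sum_{j=1}^\ell\Big(\hat m_{j-1}\cdot(b'_j-b_{j-1})-\tfrac12\hat m_{j-1}^\tp D_j\hat m_{j-1}\Big).
\]
Successive conditioning gives $\E_{\mathsf Q}\mathrm e^L=1$. Hence $\KL(\mathsf P\|\mathsf Q)\ge\E_{\mathsf P}L$. The function $\psi$ is Lipschitz, and its mean under the scalar channel is $\gamma\Sigma/2-I(\gamma)$. Lemma~\ref{lem:limit}(a) and \eqref{eq:gain} yield
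\begin{equation}\label{eq:lower}
\frac1N\E_{\mathsf P}L\to\tau\big(\tfrac12\gamma\Sigma-I(\gamma)\big)+\frac12\sum_{j=1}^\ell\tau\big(D_j(\Sigma-K_{j-1})\big).
\end{equation}

We have $D_j=S_j-S_{j-1}+\varepsilon$ and $\tau(K_{j-1})=\tau(v)$. So the terms of order $\ell\varepsilon$ in \eqref{eq:upper} and \eqref{eq:lower} cancel. With \eqref{eq:IKL}, we obtain
\[
\limsup_N I_N(S^{(\theta)})\le\tau(I(\gamma))+\frac12\sum_{j=1}^\ell\tau\big((S_j-S_{j-1})(S_{j-1}+\Lambda)^{-1}\big)+O(1/\ell).
\]
As $\ell\to\infty$, the sum tends to $\tau\log(S^{(\theta)}+\Lambda)-\tau\log(\gamma+\Lambda)$. Since $\gamma+\Lambda=1/v$, this is \eqref{eq:goal}. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:opt} and~\ref{thm:exact}}\label{app:rest}

\subsection{Row-Orthogonal Setup}

Put $s=1/(\alpha\sigma^2)$. Let $p$ attain the minimum in \eqref{eq:C}, and use Theorem~\ref{thm:main} with $\gamma=ps$ in every block. The matrix $S$ has at most $M$ nonzero eigenvalues, and $\tau(S)\le\alpha s$. By Jensen's inequality,
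\[
2\big(\Phi_S(\gamma)-I(\gamma)\big)=\tau\log\big(1+v(S-\gamma)\big)\le\alpha\log\big(1+v(s-\gamma)\big)+(1-\alpha)\log(1-v\gamma).
\]
The inequality is strict unless the spectral law of $AA^\tp$ tends to the point mass at $1/\alpha$. Let $p'=p(1+v(s-\gamma))$, so that $1-p'=(1-p)(1-v\gamma)>0$. The right side equals $d(\alpha\|p)-d(\alpha\|p')\le d(\alpha\|p)$. This proves part 1 of Theorem~\ref{thm:opt}.

For part 2, the upper bound holds almost surely by Remark~\ref{rem:ex}, and $I_N(S)$ is bounded. It suffices to prove $\liminf\E I_N(S)\ge\mathsf C(\alpha,\sigma)$. Let $V=x+s^{-1/2}w'$, where $w'\in\R^N$ is standard Gaussian. Writing $\mathsf h$ for differential entropy,
\[
N\,\E I_N(S)=\mathsf h(QV\mid Q)-\tfrac M2\log(2\pi\mathrm e/s).
\]

Let $G\in\R^{M\times N}$ have IID $\mathsf N(0,1/N)$ entries. We use the linear case of the main theorem of \cite{BKMMZ}: if $V$ has IID nonconstant entries with finite third moment and $\delta>0$, then
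\begin{equation}\label{eq:BK}
\frac1NI(V;GV+\sqrt\delta w\mid G)\to\inf_{0\le E\le\E V_1^2}\ \sup_{g\ge0}\Big\{I_V(g)-\frac{gE}2+\frac\alpha2\log\Big(1+\frac E\delta\Big)\Big\}.
\end{equation}
Here $I_V$ is the scalar mutual information for $V_1$. The moment condition is harmless, since clipping $x$ changes $I_N(S)$ and \eqref{eq:C} by a small amount, as in Appendix~\ref{app:main}. Choosing $g=\alpha/(\delta+E)$ in \eqref{eq:BK} gives
\[
\liminf\frac1N\mathsf h(GV+\sqrt\delta w\mid G)\ge\inf_{g>0}\Big\{I_V(g)+\frac\alpha2\Big(\log\frac{2\pi\mathrm e\alpha}g-1\Big)\Big\}.
\]

Adding $\sqrt\delta w$ to $GV$ can only reduce the information about $x$. It therefore raises the entropy by at most $\frac12\E\log\det(1+s\delta(GG^\tp)^{-1})=O(\delta N)$. Hence the last bound also holds for $\delta=0$.

Write $G=(GG^\tp)^{1/2}Q$, with $Q$ Haar and independent of $GG^\tp$. The usual product of chi-square variables gives $N^{-1}\E\log\det GG^\tp\to-\alpha-(1-\alpha)\log(1-\alpha)$. Therefore
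\[
\liminf\E I_N(S)\ge\inf_{g>0}\Big\{I_V(g)+\frac\alpha2\log\frac{\alpha s}g+\frac{1-\alpha}2\log(1-\alpha)\Big\}.
\]
With $p=g/(g+s)$ we have $I_V(g)=I(ps)-\frac12\log(1-p)$. The expression in braces becomes $I(ps)+\frac12d(\alpha\|p)$. \hfill$\square$

\subsection{Exactness Under Uniqueness}

Statement \eqref{eq:SE} needs neither (S) nor a bounded source. Iterate $\cT_b$ at level $S+s$, starting from the $0$-message $h=0$. The map $f_{S+s}$ is monotone, bounded and continuous, so its iterates increase to $\gamma_s$. The resulting estimates lie in $\hull(b)$ and are realized by functions of the observation. Thus
\begin{equation}\label{eq:amp}
\limsup\mathsf{mmse}_t(S+s)\le v(\gamma_s)_t\qquad(s\ge0).
\end{equation}

Let $\phi(s)=\inf\Phi_{S+s}$. For $s>0$, the sign argument of Appendix~\ref{app:main} gives a minimizer that solves the replica equations. (If $\nu_t=0$, then $p_t$ is Gaussian. In that case neither $\Phi$ nor $f$ depends on $\gamma_t$, and we take $\gamma_t=f_{S+s}(\gamma)_t$.) By \eqref{eq:U}, this minimizer is $\gamma_s$.

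The function $\phi$ is concave, with supergradient $\frac12\tau(v(\gamma_s))$. Uniqueness and compactness make $\gamma_s$ continuous. Since $\Phi_{S+s}$ increases in $s$, we have $\phi(0)=\phi(0+)=\Phi_S(\gamma_0)$.

The derivative of $I_N(S+s)$ in $s$ is half the average MMSE \cite{GSV}. Integrating \eqref{eq:amp} gives, for $s<s'$,
\[
\liminf I_N(S+s)-\phi(s)\ge\liminf I_N(S+s')-\phi(s').
\]
Now $I_N(S+s')\ge\tau(I(s'))$. The choice $\gamma=s'$, with $v(s')\le1/s'$, gives $\phi(s')\le\tau(I(s'))+C/s'$. Let $s'\to\infty$ and use Theorem~\ref{thm:main}. It follows that $I_N(S+s)\to\phi(s)$ for all $s\ge0$.

Finally, concavity of $I_N(S+s)$ in $s$ gives
\[
\liminf\frac1{2T}\sum_t\mathsf{mmse}_t\ge\lim_{s\downarrow0}\frac{\phi(s)-\phi(0)}s=\frac12\tau(v(\gamma_0)).
\]
Together with \eqref{eq:amp}, this forces convergence in each block. \hfill$\square$

\end{document}
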